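# Minimax Rates for Functional Imaging Data Classification with Weak Crowdsourced Labels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of $K$ class probabilities from $n$ images, each labeled by $R$ annotators with unknown confusion matrices. Wang, Yi and Cao bound the Kullback–Leibler risk of a deep network by $n^{-\theta}\log^3n$ plus a trace term that does not decrease with $n$. We remove that term and determine the minimax risk jointly in the sample size, the number of annotators and their quality. Suppose the confusion matrices are diagonally dominant with margin $\gamma$, and put $S=\min(1,R\gamma^2)$. For conditionally independent annotators, the minimax risk has exact order
$$\min\big\{1,\ (nS^{\lfloor K/2\rfloor})^{-\theta}+(nS^{\max(K,3)})^{-1}\big\}.$$
If every annotator is dominant, this holds for all $R\ge\max(K,3)$, and fewer annotators do not suffice. If only the average matrix is dominant, it holds once $R\gamma$ exceeds a constant, a condition that is sharp in order. The matrices may be singular, and neither anchor points nor class specialists are needed.

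**Key words and phrases:** Confusion matrices, Crowdsourcing, Deep neural networks, Functional data analysis, Minimax rate.

## 1. Introduction

Labels for medical images often come from several readers who disagree, with no gold standard available. A statistical theory for such data should say whether the true class probabilities can be recovered, and how many images and readers this takes.

Wang, Yi and Cao (preprint SS-2025-0231), hereafter WYC, treat each image as a random function and feed its projection scores to a sparse deep neural network (DNN). They fit the network and the annotators' confusion matrices (CMs) $A^{(1)},\dots,A^{(R)}$ by trace-regularized cross-entropy. Assuming that the average CM is diagonally dominant, their Theorem 1 bounds the truncated Kullback–Leibler (KL) risk by a multiple of
$$n^{-\theta}\log^3n+\Delta,\qquad \Delta=R^{-1}\sum_{r=1}^R\operatorname{tr}(I_K-A^{(r)}).\tag{1.1}$$
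The trace is printed there with the opposite sign. That would make the bound negative for large $n$, so we read it as in (1.1).

For a fixed imperfect crowd, (1.1) does not tend to zero, and it does not improve when more annotators of the same quality are added. We construct a different network estimator whose risk has no such floor, and we prove a matching lower bound.

### 1.1. Related work

The annotation model goes back to Dawid and Skene (1979), and trace regularization to Tanno et al. (2019). Ibrahim et al. (2023) give finite-sample guarantees for coupled cross-entropy, with additive errors that measure the distance from having anchor points and class specialists. Zhang et al. (2016) estimate CMs from three groups of annotators whose averaged matrices are nonsingular. Hanada and Futami (2026) use estimated CMs to correct labels when calibrating a fixed binary predictor. Their rates concern a fixed crowd. For clean labels, KL rates of deep networks are due to Bos and Schmidt-Hieber (2022) and, for functional data, Wang and Cao (2024).

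Identifiability of latent class models is usually derived from the theorem of Kruskal (1977); see Allman et al. (2009) and Vandermeulen and Saitenmacher (2022). Dominance makes any three columns of a CM linearly independent. Given this observation, the qualitative sufficiency of $\max(K,3)$ dominant annotators follows from Sidiropoulos and Bro (2000). Bhaskara et al. (2014) prove a robust Kruskal theorem with polynomial losses. Gordon et al. (2023) identify product mixtures from $2K-1$ coordinates with separation $\zeta$, using $\zeta^{-O(K)}$ samples. We borrow their idea of testing against product functions, but need the exact exponent, uniformly in $R$.

Weak separation is studied by Abraham et al. (2023) for two-state nonparametric hidden Markov models. Balanov et al. (2026) relate weak-signal sample complexity to the order at which a likelihood expansion identifies the parameter. To our knowledge, the joint rate in $(n,R,\gamma)$ given here is new.

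### 1.2. Contributions

First, we replace (1.1) by the exact minimax rate, with no logarithmic gap. Second, we separate two costs of weak annotation. Label noise reduces the effective sample size to $nS^{\lfloor K/2\rfloor}$ even when the CMs are known, and ignorance of the CMs adds $(nS^{\max(K,3)})^{-1}$. Third, we cover crowds that are dominant only on average, which may contain unidentified spammers and adversaries.

Section 2 gives the model, Section 3 the estimator and Section 4 the results. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows it.

## 2. Notation and framework

Let $X$ be a random function on $[0,1]^d$ with label $Y\in[K]=\{1,\dots,K\}$, where $K\ge2$ is fixed. Write $f_k(X)=\mathbb P(Y=k\mid X)$ and $\pi_k=\mathbb P(Y=k)$. We observe $n\ge2$ independent copies of $(X,\widetilde Y)$, where $\widetilde Y\in[K]^R$ satisfies
$$\mathbb P(\widetilde Y=y\mid X,Y=k)=P_k(y):=\prod_{r=1}^Ra^{(r)}_{y_rk}.\tag{2.1}$$
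Here $A^{(r)}=(a^{(r)}_{jk})$ is column stochastic. Put $A=(A^{(r)})_{r\in[R]}$ and $P_{\pi,A}=\sum_k\pi_kP_k$.

Thus the annotators are independent given the common true label. The likelihood displayed in Section 2 of WYC instead multiplies the marginal laws given $X$. Remark 4 shows that consistent estimation is impossible if that display is taken literally.

Call a CM *$\gamma$-dominant*, for $0<\gamma\le1$, if
$$a_{kk}\ge\max(a_{kl},a_{lk})+\gamma\quad\text{for all }k\ne l.$$
Let $\mathcal A_{\rm ind}$ contain the crowds in which every $A^{(r)}$ is $\gamma$-dominant. Let $\mathcal A_{\rm avg}\supset\mathcal A_{\rm ind}$ contain those whose average CM is $\gamma$-dominant. These quantify, respectively, Remark 1 and Assumption 1(b) of WYC. Throughout,
$$m=\lfloor K/2\rfloor,\qquad M=\max(K,3),\qquad S=\min(1,R\gamma^2).$$

Fix $C_0\in[2,\infty]$. The risk of an estimator $\widehat f$, evaluated at a new image, is
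$$\mathcal R(\widehat f)=\mathbb E\sum_kf_k\,\{C_0\wedge\log(f_k/\widehat f_k)\}.$$
Finite $C_0$ gives the risk of WYC, and $C_0=\infty$ gives the ordinary KL risk.

We write $\nu h=\int h\,d\nu$. Positive constants $c,C$ may depend on $K$ and the parameters of the function class in Section 4.2, but never on $n$, $R$ or $\gamma$.

## 3. Estimation of confusion matrices and class probabilities

### 3.1. Panels of annotators

Let $T$ be the least power of two with $T\ge M$, and set
$$D=2K^2T,\qquad C_K=(320T)^2D,\qquad\eta=\sqrt S/(320T).$$
Let $\mathcal B$ be the family of subsets of $[R]$ that are unions of at most $D$ intervals of integers. With $\psi(x)=1/(1+e^{-x})$, define the smoothed vote
$$\phi_{B,j,\tau}(y)=\psi\Big(R^{-1/2}\Big\{\sum_{r\in B}\mathbb I(y_r=j)-\tau\Big\}\Big),\qquad B\in\mathcal B,\ j\in[K],\ \tau\in[-\infty,\infty).$$
The choice $\tau=-\infty$ gives the constant 1. Also put $\mu_{jk}(B)=\sum_{r\in B}a^{(r)}_{jk}$ and
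$$\operatorname{mar}_A(B)=\min_{k\ne l}\{\mu_{kk}(B)-\mu_{kl}(B)\}.$$

A set $B\in\mathcal B$ is a *panel* for $A$ if, for each $k$, some threshold $\tau_k$ satisfies
$$P_k\phi_{B,k,\tau_k}\ge\tfrac12+\eta,\qquad P_l\phi_{B,k,\tau_k}\le\tfrac12-\eta\quad(l\ne k).\tag{3.1}$$

Let $\mathcal C_B$ be the closed absolutely convex hull of $\{\phi_{B',j,\tau}:B'\in\mathcal B,\ B'\subset B\}$. Let $\Phi$ consist of the products of at most $M$ smoothed votes on disjoint sets. For a signed measure $\nu$ on $[K]^R$, define the seminorms
$$\|\nu\|_B=\sup_{\phi\in\mathcal C_B}|\nu\phi|,\qquad\|\nu\|_\Phi=\sup_{\phi\in\Phi}|\nu\phi|.$$
If $h_b\in L_b\,\mathcal C_{B_b}$ for at most $M$ disjoint sets $B_b$, multilinearity gives
$$\Big|\nu\Big(\prod_bh_b\Big)\Big|\le\|\nu\|_\Phi\prod_bL_b.\tag{3.2}$$

Given probability laws $w,x,y$, possibly with $x=y$, a *separator of $w$ from $x,y$ on $B$* is a function $h\in(12/\eta)\mathcal C_B$ with $wh=1$ and $xh=yh=0$.

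### 3.2. Deep neural networks with corrected labels

One separator eliminates two classes, so a product of $m$ separators isolates a single class. This gives a multi-annotator form of the unbiased label correction of Natarajan et al. (2013).

Let $\mathcal A$ be $\mathcal A_{\rm ind}$ or $\mathcal A_{\rm avg}$. Let $Z$ be the score vector computed from $X$, and let $\mathcal D$ be a class of $[0,1]$-valued networks. Let $\epsilon$ be a lower bound for the class probabilities.

**Algorithm 1.**

1. Let $\mathbb P_n$ be the empirical law of the first $\lfloor n/2\rfloor$ label vectors. Choose $(\widehat\pi,\widehat A)$ to minimize $\|P_{\pi',A'}-\mathbb P_n\|_\Phi$ over probability vectors $\pi'$ and $A'\in\mathcal A$. Denote the fitted class laws by $\widehat P_k$.
2. Choose disjoint $\widehat B_1,\dots,\widehat B_M\in\mathcal B$. For $\mathcal A_{\rm ind}$, take intervals of length $\lfloor R/M\rfloor$. For $\mathcal A_{\rm avg}$, take sets with $\operatorname{mar}_{\widehat A}(\widehat B_b)\ge R\gamma/(2T)$.
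3. For each $k$, split $\{\widehat P_l:l\ne k\}$ into $m$ groups of size one or two. Let $h_{kb}$ be a separator of $\widehat P_k$ from group $b$ on $\widehat B_b$, and put $h_k=\prod_{b\le m}h_{kb}$.
4. Let $\widehat g_k$ minimize $\sum_{i>\lfloor n/2\rfloor}\{h_k(\widetilde Y_i)-g(Z_i)\}^2$ over $g\in\mathcal D$.
5. Output the Euclidean projection $\widehat f$ of $(\widehat g_1,\dots,\widehat g_K)$ onto $\{p:\sum_kp_k=1,\ \min_kp_k\ge\epsilon\}$.

## 4. Theoretical properties

### 4.1. Justification of the label correction

**Assumption 1.** *The true crowd lies in $\mathcal A$, and either*

*(a) $\mathcal A=\mathcal A_{\rm ind}$ and $R\ge M$; or*

*(b) $\mathcal A=\mathcal A_{\rm avg}$ and $R\gamma\ge C_K$.*

**Remark 1.** Dominance does not imply invertibility. For $0<\lambda\le1$, the CM with entries $K^{-1}[1+\lambda\cos\{2\pi(j-k)/K\}]$ is dominant, yet has rank three for every $K\ge3$. Also, unlike Assumption 1(a) of WYC, our assumption places no requirement on the fitted matrices.

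**Proposition 1.** *Let $B_1,\dots,B_M$ be disjoint panels for both $A$ and $A'$. Let $\pi,\pi'$ be probability vectors with $\min_k\pi_k\ge\epsilon$, and put*
$$\delta=2\epsilon^{-1}(12/\eta)^{M-1}\|P_{\pi,A}-P_{\pi',A'}\|_\Phi.\tag{4.1}$$
*If $\delta<\eta$, then $\|P_k-P'_k\|_{B_b}\le\delta$ for all $k$ and $b$.*

**Proposition 2.** *Suppose Assumption 1 holds and $\min_k\pi_k\ge\epsilon$. Then Steps 1–3 can always be carried out, $|h_k|\le CS^{-m/2}$, and the bias $e=\max_{k,l}|P_lh_k-\mathbb I(k=l)|$ satisfies*
$$\mathbb E(e^2\wedge1)\le C(nS^M)^{-1}.$$

The crowd has $RK(K-1)$ unknown parameters, but the bound depends on $R$ only through $S$. In particular, $R$ may exceed $n$.

### 4.2. Function class for the conditional probabilities

Let $\boldsymbol\xi_J=(\xi_1,\dots,\xi_J)$ be the first $J$ scores of $X$ in a fixed orthonormal basis. We assume they lie in $[0,1]$, if necessary after a known increasing transformation.

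Following Schmidt-Hieber (2020), let $\mathcal G_J$ be the class of compositions $g_q\circ\cdots\circ g_0$, where $g_u:[0,1]^{d_u}\to[0,1]^{d_{u+1}}$, $d_0=J$ and $d_{q+1}=1$. Each coordinate of $g_u$ depends on at most $t_u$ arguments and has $\beta_u$-Hölder norm at most $Q$. Put
$$\beta_u^*=\beta_u\prod_{v>u}(\beta_v\wedge1),\qquad\theta=\min_u\frac{2\beta_u^*}{2\beta_u^*+t_u}.$$
Fix $\epsilon\in(0,1/K)$, $\rho>0$ and $J_0\ge1$. Let $\mathcal H$ be the class of laws of $(X,Y)$ satisfying the following.

**Assumption 2.** *For every $k$, $f_k(X)\ge\epsilon$ almost surely. For every $k$ and $J\ge J_0$, some $g\in\mathcal G_J$ satisfies $\mathbb E\{f_k(X)-g(\boldsymbol\xi_J)\}^2\le QJ^{-\rho}$.*

For the lower bounds, we impose the usual nondegeneracy conditions: $t_u\le\min(J_0,d_1,\dots,d_u)$ for all $u$, and $Q$ is a sufficiently large constant.

**Remark 2.** The first condition corresponds to Assumption 2(a) of WYC. The second follows by integrating the tail bound in their Assumption 3. We fix the domain and the Hölder radius because local smoothness alone gives no uniform rate. The exponent $\theta$ is that of Wang and Cao (2024) with small-value index one. If the classes have different composition structures, our upper bounds hold with the smallest exponent, since each coordinate is fitted separately.

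We use two network classes. Put $n_*=\max(nS^m,n_0)$, with $n_0$ a large constant, and take $Z=\boldsymbol\xi_J$ with $J=J_0\vee\lceil n_*^{\theta/\rho}\rceil$.

Let $\mathcal D_n$ be the class of ReLU networks with depth of order $\log n_*$, width of order $n_*^{1-\theta}$, and at most a multiple of $n_*^{1-\theta}\log n_*$ nonzero parameters. Parameters are bounded by one and outputs are clipped to $[0,1]$. With suitable constants, the proof of Theorem 1 in Schmidt-Hieber (2020) gives
$$\sup_{g\in\mathcal G_J}\inf_{\widetilde g\in\mathcal D_n}\|g-\widetilde g\|_\infty^2\le Cn_*^{-\theta}.\tag{4.2}$$
The constant is free of $J$ because $g$ has at most $t_0d_1$ active arguments.

Let $\mathcal D_n^\circ\subset\mathcal D_n$ be obtained from a minimal $n_*^{-\theta/2}$-net of $\mathcal G_J$ in the supremum norm, by replacing each element with a network as in (4.2).

### 4.3. Minimax convergence rate

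**Theorem 1.** *Under Assumption 1, let*
$$r_n=\min\big\{1,\ (nS^m)^{-\theta}+(nS^M)^{-1}\big\}.$$
*Algorithm 1 with $\mathcal D=\mathcal D_n^\circ$ satisfies*
$$c\,r_n\le\inf_{\widetilde f}\sup_{\mathcal H\times\mathcal A}\mathcal R(\widetilde f)\le\sup_{\mathcal H\times\mathcal A}\mathcal R(\widehat f)\le C\,r_n,$$
*where the infimum is over all estimators. With $\mathcal D=\mathcal D_n$, the upper bound holds with $(nS^m)^{-\theta}$ multiplied by $\log^3n$. If $A$ is revealed to the estimator, the minimax risk has order $\min\{1,(nS^m)^{-\theta}\}$.*

**Remark 3.** For a fixed crowd satisfying Assumption 1, the risk is of order $n^{-\theta}$, so both the trace term and the logarithms in (1.1) disappear. When the crowd varies with $n$, there are four regimes. Put $S_n=n^{-(1-\theta)/(M-m\theta)}$.

| Strength of the crowd | Minimax risk | Interpretation |
|---|---|---|
| $R\gamma^2\ge1$ | $n^{-\theta}$ | Same order as with clean labels |
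| $S_n\le R\gamma^2<1$ | $\{n(R\gamma^2)^m\}^{-\theta}$ | Same order as with known CMs |
| $n^{-1/M}\le R\gamma^2<S_n$ | $\{n(R\gamma^2)^M\}^{-1}$ | Learning the CMs dominates |
| $R\gamma^2<n^{-1/M}$ | $1$ | No uniformly consistent estimator |

The conditions on $R$ in Assumption 1 cannot be dropped. Put $\omega=1-\cos(2\pi/K)$ and $\gamma_0=\omega/(8K)$.

**Theorem 2.** *The minimax risk is at least $c$ for every $n$ in each of the following cases:*

*(a) $\mathcal A=\mathcal A_{\rm ind}$, $R<M$ and $\gamma\le\gamma_0$;*

*(b) $\mathcal A=\mathcal A_{\rm avg}$ and $R\gamma\le\gamma_0$.*

**Remark 4.** For $\gamma\le\gamma_0$ and any $R$, Section S6 gives two models with different $f$ in which each pair $(X,\widetilde Y^{(r)})$ has the same law. The population version of the WYC criterion depends only on these laws, so it cannot identify $f$ over our class. This is why a different estimator is needed. If the annotations were independent given $X$ alone, the two models would be indistinguishable.

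Next suppose the images are recorded on a common grid of $N$ points, from which scores $\widehat\xi_j\in[0,1]$ are computed.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and suppose $\max_{j\le J}\mathbb E(\widehat\xi_j-\xi_j)^2\le QN^{-2\alpha}$. Put $\bar\beta=\prod_{u=0}^q(\beta_u\wedge1)$. Algorithm 1 with $Z=\widehat{\boldsymbol\xi}_J$ and $\mathcal D=\mathcal D_n^\circ$ satisfies*
$$\mathcal R(\widehat f)\le C(r_n+N^{-2\alpha\bar\beta}).$$

Finally, (1.1) can be improved even for crowds outside Assumption 1.

**Proposition 3.** *Let Assumption 2 hold, with $R\ge1$ and the CMs arbitrary. Run Steps 4–5 with $h_k(y)=R^{-1}\sum_r\mathbb I(y_r=k)$, using $\mathcal D_n^\circ$ defined with $S=1$. Then $\mathcal R(\widehat f)\le C(n^{-\theta}+\Delta^2)$. No independence between annotators is required.*

## 5. Discussion

Diagonal dominance places the $K$ response distributions in convex position, so no three are collinear. Each panel can therefore eliminate two distributions, at a price of $S^{-1/2}$. Isolating a class takes $\lfloor K/2\rfloor$ panels, and comparing two unknown crowds takes $\max(K,3)$. The lower bounds show that neither count can be reduced.

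Some questions remain. The estimator uses $\gamma$, $\epsilon$ and the smoothness parameters, and we make no claim about its computational cost. For $\mathcal A_{\rm avg}$, we do not locate the exact threshold between $\gamma_0$ and the unoptimized constant $C_K$. The grid term in Corollary 1 is only an upper bound. Missing annotations and instance-dependent noise are not treated.

## Supplementary Material

### S1. Existence of panels

**Lemma 1.**

*(a) If $R\ge M$ and $A\in\mathcal A_{\rm ind}$, every interval of length $\lfloor R/M\rfloor$ is a panel for $A$.*

*(b) If $R\gamma\ge C_K$, every $B\in\mathcal B$ with $\operatorname{mar}_A(B)\ge R\gamma/(4T)$ is a panel for $A$.*

*(c) If $R\gamma\ge C_K$ and $A,A'\in\mathcal A_{\rm avg}$, then $[R]$ has a partition into $T$ members of $\mathcal B$, each with margin at least $R\gamma/(2T)$ under both $A$ and $A'$.*

*Proof.* (a) Fix $k$ and such an interval $B$. For $u\in[0,1]$, let $V_u$ be a sum of independent Bernoulli variables with means $a^{(r)}_{kk}-u\gamma$, $r\in B$. Put $U_u=(V_u-\tau)/\sqrt R$ and $F(u)=\mathbb E\psi(U_u)$. Then $P_k\phi_{B,k,\tau}=F(0)$. By stochastic ordering, $P_l\phi_{B,k,\tau}\le F(1)$ for $l\ne k$.

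Choose $\tau$ so that $F(0)+F(1)=1$. It suffices to show $F(0)-F(1)\ge2\eta$. This is clear if the difference exceeds $1/2$. Otherwise $F(u)\in[1/4,3/4]$ for all $u$. Since $\psi'=\psi(1-\psi)\le1/4$ and $\operatorname{Var}U_u\le1/4$,
$$\mathbb E\psi'(U_u)=F(u)\{1-F(u)\}-\operatorname{Var}\psi(U_u)\ge\tfrac3{16}-\tfrac1{64}=\tfrac{11}{64}.$$
Switching one Bernoulli variable moves $U_u$ by $R^{-1/2}\le1$, and $|(\log\psi')'|\le1$. Differentiating in the Bernoulli means and using $|B|\ge R/(2M)$ therefore gives
$$-F'(u)\ge\gamma|B|R^{-1/2}\exp(-1)\,\mathbb E\psi'(U_u)\ge\frac{\gamma\sqrt R}{32M}\ge2\eta.$$

(b) For any $B,j,k$ and finite $\tau$, put $x=\{\mu_{jk}(B)-\tau\}/\sqrt R$. Replace the Bernoulli summands one at a time by Gaussians with the same means and variances, as in Lindeberg's method. Since $|\psi'''|\le1$, each replacement changes the expectation by at most $R^{-3/2}$. Hence
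$$|P_k\phi_{B,j,\tau}-\mathbb E\psi(x+\sigma G)|\le R^{-1/2},$$
where $G$ is standard normal and $\sigma\le1/2$. The function $x\mapsto\mathbb E\psi(x+\sigma G)-1/2$ is odd and increasing. On $[-1,1]$ its derivative is at least $\psi'(2)\mathbb P(|G|\le2)>1/20$. Thus
$$\begin{aligned}\operatorname{sign}(x)\,(P_k\phi_{B,j,\tau}-\tfrac12)&\ge(|x|\wedge1)/20-R^{-1/2}&&\text{if }x\ne0,\\ |P_k\phi_{B,j,\tau}-\tfrac12|&\le R^{-1/2}&&\text{if }x=0.\end{aligned}\tag{S.1}$$

The condition $R\gamma\ge C_K$ implies $RS\ge C_K$, and so $R^{-1/2}\le\eta$. Take $\tau_k=\mu_{kk}(B)-R\gamma/(8T)$. For the vote on label $k$, $x$ is positive under class $k$ and negative under every other class, and $|x|\wedge1\ge\sqrt S/(8T)=40\eta$. Now (S.1) gives (3.1).

(c) We use the necklace bisection argument. The theorem of Hobby and Rice (1965) states that, for any $p$ integrable functions on an interval, some $\pm1$-valued step function with at most $p$ sign changes is orthogonal to all of them.

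View the entries of $A$ and $A'$ as $2K^2$ step functions on $(0,R]$, with annotator $r$ occupying $(r-1,r]$. Apply the theorem repeatedly to these functions multiplied by the indicator of the part being bisected. After $T-1$ bisections and fewer than $D$ cuts, we have $T$ parts, each carrying exactly $1/T$ of every integral.

Round the cuts down to integers. Each part becomes a member of $\mathcal B$, and each of its integrals changes by at most $D$. Its margins are therefore at least $R\gamma/T-2D\ge R\gamma/(2T)$. ∎

### S2. Existence of separators

Fix $B$ and measure distances by $\|\cdot\|_B$. Write $\ell(x,y)$ for the affine hull of $x$ and $y$. Call a family of laws $(x_i)$ *spread* if
$$\Big\|\sum_ic_ix_i\Big\|_B\ge2\eta\max_i|c_i|\tag{S.2}$$
whenever $\sum_ic_i=0$ and at most three coefficients are nonzero. Each member of a spread family is at distance at least $2\eta$ from the affine hull of any one or two others.

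**Lemma 2.** *Let $w$ be any probability law.*

*(a) If $B$ is a panel for $A$, then $(P_k)$ is spread.*

*(b) If $\operatorname{dist}(w,\ell(x,y))\ge\eta/6$, a separator of $w$ from $x,y$ on $B$ exists.*

*(c) If $(x_1,x_2,x_3)$ is spread, $w$ has a separator from some pair $x_i,x_j$ with $i\ne j$.*

*(d) If $(x_1,x_2,x_3)$ and $(y_1,y_2,y_3)$ are both spread, $w$ has a separator from some pair $x_i,y_j$.*

*Proof.* (a) Among three numbers with sum zero, one of largest modulus, say $c_i$, has sign weakly opposite to the other two. The combination in (S.2) is then $c_i(P_i-\bar P)$, where $\bar P$ is a convex combination of the other two laws. Test it against $\phi_{B,i,\tau_i}$ and use (3.1).

(b) Let $\kappa$ be the distance. The Hahn–Banach theorem gives a linear functional, dominated by $\|\cdot\|_B$, that vanishes at $x-y$ and equals $\kappa$ at $w-x$. By the finite-dimensional bipolar theorem, it is integration against some $\phi\in\mathcal C_B$. Since $1\in\mathcal C_B$ and $|x\phi|\le1$, the function $(\phi-x\phi)/\kappa$ is a separator.

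(c) Suppose all three lines are at distance less than $\eta/2$ from $w$. Choose $p_i$ on the line omitting $x_i$, with $\|p_i-w\|_B<\eta/2$. In the affine combination $p_1$, some $x_j$ with $j\ne1$ has coefficient at least $1/2$. Its coefficient in $p_j$ is zero. So (S.2) gives $\|p_1-p_j\|_B\ge\eta$, a contradiction. Now apply (b).

(d) Translate $w$ to the origin, and let $z$ be one of the six points of largest seminorm. By symmetry, assume $z=y_1$. Spreadness gives $\|z\|_B\ge\eta$.

Suppose that for each $i$ some $u_i\in\mathbb R$ satisfies $\|z+u_i(x_i-z)\|_B<\eta/6$. The left side is at least $(1-2|u_i|)\|z\|_B$, so $|u_i|\ge1/4$. Dividing by $u_i$ gives scalars $s_i$ with $\|x_i-s_iz\|_B<2\eta/3$. Choose a nonzero $(c_1,c_2,c_3)$ with $\sum c_i=\sum c_is_i=0$. Then $\|\sum c_ix_i\|_B<2\eta\max|c_i|$, contradicting (S.2). Hence (b) applies to some pair $x_i,z$. ∎

### S3. Proof of Proposition 1

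Fix $k$ and $b$. We choose one separator of $P_k$ on each of the $M-1$ panels other than $B_b$. Together they will annihilate all $P_l$ with $l\ne k$, and all but one of the $P'_j$. Both families are spread on every panel, by Lemma 2(a).

* **$K=2$.** Use one panel for the other true law. On the second panel, one of $P'_1,P'_2$ is at distance at least $\eta$ from $P_k$. Eliminate that one.
* **$K$ odd.** Use $(K-1)/2$ panels to eliminate the other true laws in pairs. On each of the remaining $(K-1)/2$ panels, at least three of the $P'_j$ are still present, and Lemma 2(c) eliminates two of them.
* **$K\ge4$ even.** On the first panel, Lemma 2(d) eliminates one $P_l$ with $l\ne k$ together with one $P'_j$. Then proceed as in the odd case, with $(K-2)/2$ panels for each family.

Let $h$ be the product of these separators, and let $\sigma(k)$ be the index of the remaining primed law. All class laws are product measures and the panels are disjoint. For $\phi\in\mathcal C_{B_b}$, inequality (3.2) applied to $h\phi$ therefore gives
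$$|\pi_kP_k\phi-\kappa P'_{\sigma(k)}\phi|\le\epsilon\delta/2,\qquad\kappa=\pi'_{\sigma(k)}P'_{\sigma(k)}h.$$
Taking $\phi=1$ shows $|\pi_k-\kappa|\le\epsilon\delta/2$. Hence
$$\|P_k-P'_{\sigma(k)}\|_{B_b}\le\delta.\tag{S.3}$$
The true laws are at least $2\eta$ apart and $\delta<\eta$. So, for this fixed $b$, the map $\sigma$ is a permutation.

Suppose $\sigma(k)\ne k$, so that also $\sigma^{-1}(k)\ne k$. Let $\tau$ and $\tau'$ be the thresholds for class $k$ in (3.1) under $A$ and $A'$, and abbreviate $\phi_\tau=\phi_{B_b,k,\tau}$. By (3.1) and (S.3),
$$P'_{\sigma(k)}\phi_\tau>\tfrac12>P'_{\sigma(k)}\phi_{\tau'},\qquad P'_k\phi_\tau<\tfrac12<P'_k\phi_{\tau'}.$$
Since $\phi_\tau$ decreases in $\tau$, the first relation forces $\tau<\tau'$ and the second forces $\tau>\tau'$. Thus $\sigma$ is the identity. ∎

### S4. Proof of Proposition 2

**Lemma 3.** *Uniformly in $R$, $A$ and $\pi$, we have $\mathbb E\|\mathbb P_n-P_{\pi,A}\|_\Phi^2\le C/n$.*

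*Proof.* We construct brackets that are functions of $(Y,\widetilde Y)$. Put
$$W_j(s)=R^{-1/2}\sum_{r\le s}\{\mathbb I(\widetilde Y^{(r)}=j)-a^{(r)}_{jY}\},\qquad s=0,\dots,R.$$
Every smoothed vote has the form
$$\psi\Big(x_Y+\sum_{i=1}^D\{W_j(s_{2i})-W_j(s_{2i-1})\}\Big),\qquad x\in(-\infty,\infty]^K.$$

Let $0<\zeta<1/2$. Partition $\{0,\dots,R\}$ according to the value of $\lfloor s/(\zeta^2R)\rfloor$. Given $Y$, Doob's inequality shows that the oscillation of $W_j$ on a cell has $L^2$ norm at most $2\zeta$. It also shows that $W^*=\max_s|W_j(s)|$ has $L^2$ norm at most one.

Partition the range of each $x_k$ into two half-lines and $O(\zeta^{-2})$ intervals of length at most $\zeta$ covering $[-1/\zeta,1/\zeta]$. Fix $j$ and a cell for each $s_i$ and each $x_k$. Take the pointwise infimum and supremum over these cells as a bracket.

Condition on $Y=k$. If the cell of $x_k$ is bounded, the bracket has $L^2$ width at most $C\zeta$, because $\psi$ is Lipschitz. Otherwise its pointwise width is at most
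$$\psi\{-1/(2\zeta)\}+\mathbb I\{2DW^*>1/(2\zeta)\},$$
whose $L^2$ norm is at most $C\zeta$ by Chebyshev's inequality.

So at most $\zeta^{-C}$ brackets of width $C\zeta$ cover the smoothed votes. The same holds for $\Phi$, by multiplying $[0,1]$-valued brackets. Thus the bracketing entropy integral of $\Phi$ is bounded by a constant depending only on $K$.

The expected supremum of the normalized empirical process is at most a universal multiple of that integral (van der Vaart, 1998, Corollary 19.35). Hence $\mathbb E\|\mathbb P_n-P_{\pi,A}\|_\Phi\le Cn^{-1/2}$. Changing one observation changes this seminorm by at most $1/\lfloor n/2\rfloor$, so the Efron–Stein inequality bounds its variance by $C/n$. ∎

We now prove the proposition. The minimizer in Step 1 exists by compactness. By Lemma 1, the sets in Step 2 exist and are panels for $\widehat A$. By Lemma 2(a,b), the separators in Step 3 exist. Clearly $|h_k|\le(12/\eta)^m$.

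Define $\delta$ by (4.1) with $(\pi',A')=(\widehat\pi,\widehat A)$. The true parameter is feasible in Step 1, so $\|P_{\pi,A}-P_{\widehat\pi,\widehat A}\|_\Phi\le2\|\mathbb P_n-P_{\pi,A}\|_\Phi$. Lemma 3 gives
$$\mathbb E(\delta/\eta)^2\le C(nS^M)^{-1}.$$
It suffices to prove $e\wedge1\le C\delta/\eta$. This is trivial unless $\delta\le\eta/(DT)$, which we now assume.

*The selected sets are panels for the true crowd.* Under Assumption 1(a), this is Lemma 1(a). Under Assumption 1(b), let $B_1,\dots,B_T$ be the partition in Lemma 1(c) for $A$ and $\widehat A$. Proposition 1, applied to subfamilies of size $M$, gives $\|P_k-\widehat P_k\|_{B_i}\le\delta$ for all $i,k$.

Let $B$ be the intersection of some $B_i$ with an interval, so that $B\in\mathcal B$. Apply (S.1) under both $A$ and $\widehat A$, with $\tau=\mu_{jk}(B)$. This yields
$$\frac{|\widehat\mu_{jk}(B)-\mu_{jk}(B)|}{\sqrt R}\wedge1\le20(\delta+2R^{-1/2})\le60\eta<1.$$
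Hence $|\widehat\mu_{jk}(B)-\mu_{jk}(B)|\le20\sqrt R\,\delta+40$. Each $\widehat B_b$ is a disjoint union of at most $DT$ such sets, so
$$\operatorname{mar}_A(\widehat B_b)\ge\frac{R\gamma}{2T}-40\sqrt R\,\eta-80DT\ge\frac{R\gamma}{4T}.$$
The last step uses $\eta\le\gamma\sqrt R/(320T)$ and $R\gamma\ge C_K$. By Lemma 1(b), $\widehat B_b$ is a panel for $A$.

In both cases, Proposition 1 now gives
$$\|P_k-\widehat P_k\|_{\widehat B_b}\le\delta\quad\text{for all }k,b.\tag{S.4}$$

*Diagonal bias.* By (S.4), $|P_kh_{kb}-1|\le12\delta/\eta$. Multiplying the $m$ factors gives $|P_kh_k-1|\le C\delta/\eta$.

*Off-diagonal bias.* Fix $l\ne k$. On the $M-m$ panels not used by $h_k$, we separate $P_l$ from the $K$ laws $\widehat P_k$ and $P_j$, $j\ne l$.

If $K=2$ or $K$ is odd, give $\widehat P_k$ a panel of its own. Its distance from $P_l$ there is at least $2\eta-\delta\ge\eta$. The remaining panels suffice for the true laws, taken at most two at a time.

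If $K\ge4$ is even, pair $\widehat P_k$ with some $P_j$, $j\notin\{k,l\}$, and pair the remaining true laws arbitrarily. The mixed pair has a separator because, by (S.2) and (S.4),
$$\|P_l-(1-u)P_j-u\widehat P_k\|_{\widehat B_b}\ge2\eta\max(1,|u|)-|u|\delta\ge\eta\quad\text{for all }u\in\mathbb R.$$

Let $g$ be the product of these $M-m$ separators. Then
$$P_{\pi,A}(h_kg)=\pi_lP_lh_k,\qquad P_{\widehat\pi,\widehat A}(h_kg)=\widehat\pi_k\widehat P_kg=0.$$
Since $h_kg$ is a product of $M$ separators on disjoint sets, (3.2) gives $|P_lh_k|\le6\delta/\eta$. ∎

### S5. Upper bounds

The following standard least squares bound is proved to display its dependence on the size of the response.

**Lemma 4.** *Suppose $|W|\le\Lambda$ with $\Lambda\ge1$, and $|\mathbb E(W\mid X)-f(X)|\le e$ for a $[0,1]$-valued $f$. Suppose $\mathcal D$ has a supremum-norm $\zeta$-net of size $\mathcal N$, with $0\le\zeta\le1$. Put $d_g^2=\mathbb E\{g(Z)-f(X)\}^2$. The least squares fit $\widehat g$ from $n'$ independent observations satisfies*
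$$\mathbb E\,d_{\widehat g}^2\le C\Big\{\inf_{g\in\mathcal D}d_g^2+e^2+\frac{\Lambda^2(1+\log\mathcal N)}{n'}+\Lambda\zeta\Big\}.$$

*Proof.* Let $U_g=(W-g)^2-(W-f)^2$, with sample mean $\bar U_g$. Then $|U_g|\le4\Lambda|g-f|$ and $|\mathbb EU_g-d_g^2|\le2ed_g\le d_g^2/4+4e^2$. Fix $g_0\in\mathcal D$. By Bernstein's inequality, with probability at least $1-2(\mathcal N+1)\exp(-x)$,
$$|\bar U_g-d_g^2|\le d_g^2/2+4e^2+C\Lambda^2x/n'$$
holds for $g_0$ and every net point. The net point $\widetilde g$ nearest to $\widehat g$ satisfies $\bar U_{\widetilde g}\le\bar U_{g_0}+4\Lambda\zeta$ and $d_{\widehat g}\le d_{\widetilde g}+\zeta$. Combine these inequalities and integrate over $x$. ∎

*Upper bounds in Theorem 1.* KL divergence is at most $\chi^2$ divergence, and the projection in Step 5 does not increase the distance to $f$. Hence
$$\mathcal R(\widehat f)\le\epsilon^{-1}\sum_k\mathbb E(\widehat g_k-f_k)^2\le K/\epsilon.$$
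We may therefore assume $nS^m\ge n_0$, so that $n_*=nS^m$.

Condition on the first half of the sample. By (2.1), $\mathbb E\{h_k(\widetilde Y)\mid X\}=\sum_lf_l(X)P_lh_k$, which is within $e$ of $f_k(X)$. Apply Lemma 4, where $e^2$ may be replaced by $e^2\wedge1$ because $d_{\widehat g}\le1$. Proposition 2 gives
$$\mathcal R(\widehat f)\le C\Big\{\max_k\inf_{g\in\mathcal D}\mathbb E\{g(Z)-f_k(X)\}^2+\frac{1+\log\mathcal N}{nS^m}+\frac{\zeta}{S^{m/2}}+\frac1{nS^M}\Big\}.\tag{S.5}$$
For both network classes, the first term is at most $Cn_*^{-\theta}$, by Assumption 2, the choice of $J$ and (4.2).

For $\mathcal D_n^\circ$, take $\zeta=0$. A $\beta$-Hölder ball on $[0,1]^t$ has $v$-entropy at most $Cv^{-t/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Changing $g_u$ uniformly by $v\le1$ changes the composition by at most $Cv^{\beta_u^*/\beta_u}$. The active arguments can be chosen in at most $CJ^{t_0d_1}$ ways. So the $v$-entropy of $\mathcal G_J$ is at most $C(v^{-\max_ut_u/\beta_u^*}+\log J)$. At $v=n_*^{-\theta/2}$ this gives $\log|\mathcal D_n^\circ|\le Cn_*^{1-\theta}$, and (S.5) yields the claim.

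For $\mathcal D_n$, take $\zeta=n^{-2}$. Lemma 5 of Schmidt-Hieber (2020) bounds $\log\mathcal N$ by
$$(s+1)\log\Big\{2\zeta^{-1}(L+1)\prod_{l=0}^{L+1}(p_l+1)^2\Big\}$$
for depth $L$, widths $p_l$ and sparsity $s$. This is at most $Cn_*^{1-\theta}\log^3n$, as required.

If $A$ is known, take $\widehat A=A$. Then $e=0$ and the last term of (S.5) is absent. ∎

*Proof of Corollary 1.* Each $g\in\mathcal G_J$ is $\bar\beta$-Hölder, with a uniform constant, in its at most $t_0d_1$ active arguments. Jensen's inequality gives $\mathbb E\{g(\widehat{\boldsymbol\xi}_J)-g(\boldsymbol\xi_J)\}^2\le CN^{-2\alpha\bar\beta}$. Add this to the first term of (S.5). ∎

*Proof of Proposition 3.* Let $\bar A$ be the average CM. Every entry of $\bar A-I_K$ has modulus at most $\Delta$. So $\mathbb E\{h_k(\widetilde Y)\mid X\}=(\bar Af)_k$ is within $\Delta$ of $f_k$. Apply Lemma 4 with $\Lambda=1$ and $e=\Delta$, and use the approximation and entropy bounds above. ∎

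### S6. Lower bounds

Lemma 3.4 of Bos and Schmidt-Hieber (2022) shows that, for $C_0\ge2$, the truncated KL divergence is at least $\sum_k(\sqrt{f_k}-\sqrt{\widetilde f_k})^2$. This is at least $\|f-\widetilde f\|_2^2/4$, so it suffices to bound the squared $L^2$ risk from below. For Theorem 1 we use only crowds in $\mathcal A_{\rm ind}\subset\mathcal A_{\rm avg}$. The method is moment matching, as is common for mixtures; see Wu and Yang (2020).

**A planar family of crowds.** Assume $\gamma\le\gamma_0$ and put $\lambda=2K\gamma/\omega\le1/4$. Let $\mathbf e_j\in\mathbb R^2$ be the unit vector at angle $2\pi j/K$. For $|z|\le2$, define the probability vector
$$a_j(z)=K^{-1}(1+\lambda\langle z,\mathbf e_j\rangle),\qquad j\in[K].$$
If $|z_k-\mathbf e_k|\le\omega/4$ for all $k$, the matrix with columns $a(z_1),\dots,a(z_K)$ is dominant with margin at least $\lambda\omega/(2K)=\gamma$. We give this matrix to every annotator.

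Let $L_z(y)=\prod_r(1+\lambda\langle z,\mathbf e_{y_r}\rangle)$ be the density of $a(z)^{\otimes R}$ with respect to the uniform law $U$. With $\Sigma=K^{-1}\sum_j\mathbf e_j\mathbf e_j^\top\preceq I_2$, we have $U(L_zL_{z'})=(1+\lambda^2z^\top\Sigma z')^R$. For a finitely supported signed measure $\nu$, the binomial expansion gives
$$U\Big\{\Big(\int L_z\,d\nu\Big)^2\Big\}\le\sum_{i=0}^R\frac{(R\lambda^2)^i}{i!}\Big\|\int z^{\otimes i}\,d\nu\Big\|^2.\tag{S.6}$$

Suppose $\sum_kp_kz_k=0$ for some probability vector $p$, and $\min_k\pi_k\ge\epsilon$. Jensen's inequality and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give
$$\sum_k\pi_kL_{z_k}\ge\epsilon\exp\Big(\sum_kp_k\log L_{z_k}\Big)\ge\epsilon\exp(-4R\lambda^2).\tag{S.7}$$

Now let $R\gamma^2\le1$, so that $R\lambda^2\le CS$. Consider two mixing measures of this kind. Suppose their difference has zero moments of all orders below $i_0$, and $i$th moment tensor of norm at most $C4^i|s|$ for every $i$. By (S.6) and (S.7), the corresponding laws of $\widetilde Y$ satisfy
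$$\mathrm{KL}\le\chi^2\le Cs^2S^{i_0}.\tag{S.8}$$

**The term $(nS^m)^{-\theta}$.** Take $z_k=\mathbf e_k$ and $v_k=\cos(2\pi mk/K)$, and identify $\mathbb R^2$ with $\mathbb C$. For $|j|<m$ we have $0<|j\pm m|<K$, so $\sum_kv_k\mathbf e_k^{\,j}=0$. Thus the signed measure with mass $v_k$ at $\mathbf e_k$ annihilates all polynomials of degree below $m$. By (S.8),
$$\mathrm{KL}(P_{p,A},P_{p',A})\le Cs^2S^m\tag{S.9}$$
for probability vectors $p,p'$ with entries at least $\epsilon$ and $p-p'=sv$.

If instead $\gamma>\gamma_0$ or $R\gamma^2>1$, then $S\ge\gamma_0^2$, and (S.9) holds with every CM equal to $I_K$. So in all cases (S.9) holds for one fixed $A\in\mathcal A_{\rm ind}$.

We embed the bump construction of Schmidt-Hieber (2020) in the direction $v$. Let $u$ attain the minimum defining $\theta$, and write $t=t_u$ and $\beta^*=\beta_u^*$. Take $X$ in the span of the first $t$ basis functions, with scores uniform on $[0,1]^t$. Fix a nonzero smooth $\varphi:\mathbb R^t\to[0,1]$ supported in the open unit cube. For an integer $G\ge1$ and a binary array $w$ indexed by $\{0,\dots,G-1\}^t$, put
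$$g_w(x)=\Big\{\sum_iw_iG^{-\beta_u}\varphi(Gx-i)\Big\}^{\beta^*/\beta_u},\qquad f_k^w=K^{-1}+(K^{-1}-\epsilon)v_kg_w.$$

These laws belong to $\mathcal H$. The layers before $u$ pass on the first $t$ coordinates, and layer $u$ forms the sum in braces. Each later layer $l$ applies $x\mapsto x^{\beta_l\wedge1}$, and the last layer absorbs the affine map. All Hölder norms are bounded independently of $G$.

Changing one bit of $w$ changes $f^w$ on one cube, by a squared $L^2$ distance of order $G^{-2\beta^*-t}$. By (S.9), the KL divergence between the two samples is at most $CnS^mG^{-2\beta^*-t}$. Choose $G=\lceil(C'nS^m)^{1/(2\beta^*+t)}\rceil$, with $C'$ large enough that this is at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the risk below by
$$cG^{-2\beta^*}\ge c\min\{1,(nS^m)^{-\theta}\}.\tag{S.10}$$
The crowd was held fixed, so (S.10) also holds when it is known.

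**The term $(nS^M)^{-1}$.** We construct mixing measures $\nu_s$, with masses $\pi_k(s)$ at points $z_k(s)$, whose weights vary with $s$ while all moments of order below $M$ stay fixed.

For $K=2$, take points on the real axis:
$$\pi_1=\tfrac12-s,\quad\pi_2=\tfrac12+s,\quad z_1=-\sqrt{\pi_2/\pi_1},\quad z_2=\sqrt{\pi_1/\pi_2}.$$
The mean is zero and the second moment is one for every $s$.

For $K\ge3$, we use an explicit family of Szegő quadrature rules; see Jones et al. (1989) for the general theory. Fix a small $b>0$ and put
$$w_k=\exp(\mathrm is)\,\mathbf e_k,\qquad z_k(s)=\frac{w_k+b}{1+bw_k},\qquad\pi_k(s)\propto|1+bw_k|^{2(K-1)}.$$
The points $z_k(s)$ lie on the unit circle. For $|j|\le K-1$,
$$|1+bw_k|^{2(K-1)}z_k^{\,j}=w_k^{-(K-1)}(w_k+b)^{K-1+j}(1+bw_k)^{K-1-j}.$$
The right side is a Laurent polynomial in $w_k$ with exponents between $-(K-1)$ and $K-1$. Its sum over $k$ is $K$ times its constant coefficient, which does not depend on $s$. The case $j=0$ shows that the normalizing constant is fixed. Hence so are all moments of order at most $K-1$. Moreover,
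$$\pi_1(s)\propto\{1+b^2+2b\cos(2\pi/K+s)\}^{K-1}$$
has nonzero derivative at $s=0$.

In both cases, we may fix the constants $b$ and $s_0>0$, depending only on $K$ and $\epsilon$, so that the following hold for $0\le s\le s_0$:

* $|z_k(s)-\mathbf e_k|\le\omega/4$ and $\pi_k(s)\ge\epsilon$ for all $k$;
* the origin lies in the convex hull of the $z_k(s)$;
* $|\pi_1(s)-\pi_1(0)|\ge cs$.

The points and weights are smooth in $s$, so $\|\int z^{\otimes i}d(\nu_s-\nu_0)\|\le C4^is$.

Let model $s$ have constant class probabilities $f\equiv\pi(s)$ and the crowd determined by the points $z_k(s)$. Give $X$ the same law in all models. If $\gamma\le\gamma_0$ and $R\gamma^2\le1$, then (S.8) bounds the KL divergence between the samples under models $s$ and $0$ by $Cns^2S^M$. Take $s=c\min\{1,(nS^M)^{-1/2}\}$. Le Cam's two-point method gives the lower bound
$$c\min\{1,(nS^M)^{-1}\}.\tag{S.11}$$
In the remaining cases $S\ge\gamma_0^2$, and (S.11) follows from (S.10) because $\theta<1$. Together, (S.10) and (S.11) complete the proof of Theorem 1. ∎

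**Proof of Theorem 2.** The probability of any response pattern of $R'$ annotators is a polynomial of degree at most $R'$ in $z$. So models $0$ and $s_0$ give the same joint law to $X$ and any set of fewer than $M$ annotations, while their class probabilities differ by a constant. This proves (a) and the assertion in Remark 4.

For (b), give the first annotator the planar CM with margin $R\gamma\le\gamma_0$, and let the others answer uniformly at random. The average CM is then $\gamma$-dominant, and the two models again produce the same data distribution. ∎
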